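# An Optimal Single-Pass Streaming Algorithm for Maximizing Non-Monotone Submodular Functions under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative submodular function under a knapsack constraint when the items are read once, in an adversarial order. For monotone functions, Huang and Kakimura obtained the ratio $2/5-\varepsilon$, and Hajiaghayi, Mittal and Monemizadeh recently reached the optimal ratio $1/2-\varepsilon$. Without monotonicity, the best known ratio for integer sizes is $4/9-\varepsilon$, even with unlimited computation. We give a deterministic single-pass $(1/2-\varepsilon)$-approximation algorithm for all non-negative submodular functions and integer sizes. It uses $O_\varepsilon(K)$ space, where $K$ is the capacity, and its ratio is optimal. The algorithm ends with an exhaustive search over the stored items; superpolynomially many queries are known to be necessary above $4/9$. The main tool is a procedure that finds, in space polylogarithmic in $K$, substitutes for any constant number of unknown items without increasing their total size.

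## 1 Introduction

Let $E$ be a set of $n$ items. A function $f:2^E\to\mathbb R_+$ is *submodular* if
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq E,$$
and it is *monotone* if adding items never lowers its value. Coverage functions are monotone. Cut functions, and summarization objectives that penalize redundancy, are not. Given sizes $c:E\to\{1,\dots,K\}$ and an integer capacity $K\ge2$, we consider the problem
$$\text{maximize } f(S)\quad\text{subject to}\quad c(S)\le K,\quad S\subseteq E, \tag{1}$$
where $c(S)=\sum_{e\in S}c(e)$. Let $k\le K$ be the largest number of items in a feasible set.

We use the streaming model of Huang and Kakimura [10]. The items arrive one at a time in an arbitrary order. An item or a number occupies $O(1)$ space, and $f$ can be queried on any set of items in memory.

The main theorem of [10] is a single-pass $(2/5-\varepsilon)$-approximation for monotone $f$. Hajiaghayi, Mittal and Monemizadeh [9] improved the ratio to $1/2-\varepsilon$, again for monotone $f$. For general $f$ they obtained $4/9-\varepsilon$ when the sizes are integers of polylogarithmically many bits, and $0.4289-\varepsilon$ for real sizes. They left open the best ratio for general $f$ with unlimited queries. We determine that ratio for problem (1).

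**Theorem 1.1.** *For every $\varepsilon>0$, there is a deterministic single-pass $(1/2-\varepsilon)$-approximation algorithm for problem (1) with an arbitrary non-negative submodular function. Its space complexity is*
$$O_\varepsilon\big(\min\{K,\ k\log^2K+\log^aK\}\big),$$
*where $a$ depends only on $\varepsilon$. It makes $O_\varepsilon(n\log^aK)$ queries during the pass, and then searches the feasible subsets of the stored items.*

Table 1: Single-pass algorithms. An asterisk marks a randomized algorithm.

| | objective | sizes | ratio | space | queries |
|---|---|---|---|---|---|
| **This paper** | general | integer | $1/2-\varepsilon$ | $O_\varepsilon(K)$ | exponential |
| Hajiaghayi *et al.* [9]* | general | integer | $4/9-\varepsilon$ | $k\log^{O_\varepsilon(1)}(nK)$ | polynomial |
| Hajiaghayi *et al.* [9]* | general | real | $0.4289-\varepsilon$ | $O_\varepsilon(k\log^{11}n)$ | polynomial |
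| Alaluf *et al.* [1] | general | unit | $1/2-\varepsilon$ | $O(K\varepsilon^{-2})$ | exponential |
| Hajiaghayi *et al.* [9] | monotone | real | $1/2-\varepsilon$ | $O_\varepsilon(k)$ | polynomial |
| Huang–Kakimura [10] | monotone | integer | $2/5-\varepsilon$ | $O(K\varepsilon^{-4}\log^4K)$ | polynomial |

The ratio is optimal, since $1/2+\varepsilon$ requires $\Omega(\varepsilon n/K^3)$ space already for monotone $f$ and unit sizes [8]. The number of queries cannot be made polynomial: with $k\,\mathrm{polylog}(n)$ bits of memory and polynomially many queries, $4/9$ cannot be beaten by a constant, again for unit sizes [9, Theorem 1.7(b)].

Unlike the bounds in [10], ours grow very quickly with $1/\varepsilon$. We also do not settle the case of real sizes of unbounded precision.

**Our Technique.**

Fix an optimal solution OPT and a subset $O$ of it. Our basic procedure reads a stream containing $O$ and stores sets $A,A',W$ such that $c(A),c(A')\le c(O)$ and, up to a small error,
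$$f(A)+f(A'\cup(\mathrm{OPT}\setminus O))\ge f(\mathrm{OPT}\cup W).$$
This inequality does not need monotonicity. We chain $1/\varepsilon$ copies of the procedure, each reading what the previous one discards. The optimal items that a copy misses are then stored by earlier copies, so both sets on the left are available at the end. The sets $W$ are disjoint, so for some copy the right side is nearly $f(\mathrm{OPT})$.

The difficulty is the exact bound $c(A)\le c(O)$. Suppose first that small items take up a noticeable part of $c(O)$. Giving up a few of them creates enough room to round all sizes. We then replace $O$ piece by piece, keeping a separate size account for each threshold that we use.

Otherwise, $O$ consists essentially of constantly many large items, and rounding their sizes may violate the capacity. Guessing the sizes exactly would cost $K^{O_\varepsilon(1)}$ space. Instead, we accept oversized substitutes for all but one of the large items, and take the cheapest substitute for the remaining one. This fails only if the total excess of our size bounds is within a constant factor of a number that the algorithm can observe. Each attempt can therefore fail on only constantly many scales, and polylogarithmically many attempts suffice.

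**Related Work.**

Thresholding in streams is due to Badanidiyuru *et al.* [2], and Kazemi *et al.* [13] showed how to avoid the logarithmic overhead of guessing the optimal value. We use both ideas. Substitutes for large optimal items appear in [10, 12]. Branching on the rounded marginal value of the next optimal item was used by Huang, Kakimura, Mauras and Yoshida [11] for cardinality and matroid constraints.

For non-monotone objectives, passing discarded items to another copy of an algorithm goes back to [5, 14]. Combining many disjoint solutions with a search over all stored items is the approach of Alaluf *et al.* [1]. Under a knapsack constraint, Cui *et al.* [6] obtained the ratio $1/4.1$ with exhaustive search.

The closest work is [9], whose $4/9$ algorithm already handles integer sizes with polylogarithmic overhead. Our proofs use no result of that paper. The way we thin out old attempts is in the spirit of smooth histograms [3], with a different deletion rule.

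## 2 Preliminaries

Write $S+e=S\cup\{e\}$, $f(X\mid S)=f(S\cup X)-f(S)$ and $f^+(e\mid S)=\max\{0,f(e\mid S)\}$. If $S\subseteq Y$, then $f(e\mid Y)\le f^+(e\mid S)$, whether or not $e\in Y$. Consequently,
$$f(Y\cup\{z_1,\dots,z_r\})\le f(Y)+\sum_{i=1}^r f^+(z_i\mid S_i)\quad\text{whenever } S_i\subseteq Y\cup\{z_1,\dots,z_{i-1}\}. \tag{2}$$

We assume that $1/\varepsilon$ is an integer and at least $10$. Until Section 3.3.2, we are given a number $v>0$ with $v\ge f(\mathrm{OPT})$. In particular, $f^+(e\mid S)\le f(\{e\})\le v$ for all $e$ and $S$.

Fix any order on OPT, and let $w(o)$ be the marginal value of $o\in\mathrm{OPT}$ with respect to its predecessors. By submodularity and optimality, $w(o)\ge f(\mathrm{OPT})-f(\mathrm{OPT}\setminus\{o\})\ge0$. Also $w(\mathrm{OPT})\le v$. By (2),
$$f(Y\cup D)\le f(Y)+w(D)\quad\text{if } D\subseteq\mathrm{OPT}\text{ and }\mathrm{OPT}\setminus D\subseteq Y. \tag{3}$$

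### 2.1 Thresholding Procedure

Algorithm 1 collects items of marginal density at least $\tau>0$. It stops as soon as the collected size reaches $b$ or the gain reaches $\varphi$.

> **Algorithm 1.** $\mathsf{Fill}(S,\tau,b,\varphi)$
> 1. $Z:=\emptyset$.
> 2. While $c(Z)<b$ and $f(Z\mid S)<\varphi$: read the next item $e$, and add it to $Z$ if $c(e)\le b$ and $f(e\mid S\cup Z)\ge\tau c(e)$.
> 3. Return $Z$.

A *prefix* of $Z$ is an initial segment in the order of insertion.

**Lemma 2.1.** *At every moment of $\mathsf{Fill}$, the following hold.*

*(i) $c(Z)<2b$ and $f(Z)\ge f(Z\mid S)\ge\tau c(Z)$.*

*(ii) Let $X$ be a prefix of $Z$, and let $P$ be a set of items of size at most $b$ that the procedure has read. For every $Y\supseteq S\cup X$,*
$$f(Y\cup Z\cup P)\le f(Y)+\big(f(Z\mid S)-f(X\mid S)\big)+\tau c(P).$$

*Proof.* The size bound and $f(Z\mid S)\ge\tau c(Z)$ follow from Line 2. Submodularity and non-negativity give $f(Z)\ge f(Z\mid S)$.

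For (ii), apply (2), first adding the items of $Z\setminus X$ in their order of insertion. Their marginal values at insertion are positive and sum to $f(Z\mid S)-f(X\mid S)$. Then add the items $o\in P\setminus Z$. Each was rejected, so it has marginal value below $\tau c(o)$ with respect to a subset of $S\cup Z$. ∎

### 2.2 Disjoint Sets

The following standard fact replaces monotonicity; see [4, 7].

**Lemma 2.2.** *If $W_1,\dots,W_{1/\varepsilon}$ are pairwise disjoint, then $f(\mathrm{OPT}\cup W_i)\ge(1-\varepsilon)f(\mathrm{OPT})$ for some $i$.*

*Proof.* Repeated use of submodularity gives
$$\sum_i f(\mathrm{OPT}\cup W_i)\ge(1/\varepsilon-1)f(\mathrm{OPT})+f\Big(\mathrm{OPT}\cup\bigcup_iW_i\Big),$$
and the last term is non-negative. ∎

## 3 Single-Pass $(1/2-\varepsilon)$-Approximation Algorithm

Sections 3.1 and 3.2 prove the following theorem, and Section 3.3 derives Theorem 1.1 from it. Throughout, $a$ denotes a sufficiently large constant depending only on $\varepsilon$.

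**Theorem 3.1.** *There is a deterministic single-pass procedure $\mathsf{Summary}(v)$, using $O_\varepsilon(K)$ space, with the following property. Suppose that it reads a set $E'\subseteq E$ in any order, and let $O=\mathrm{OPT}\cap E'$. Then there are subsets $A,A',W$ of the items that it holds at the end such that $c(A),c(A')\le c(O)$ and*
$$f(A)+f(A'\cup(\mathrm{OPT}\setminus O))\ge f(\mathrm{OPT}\cup W)-7\varepsilon v. \tag{4}$$

Let $\delta_0=\varepsilon^4$ and $\delta_{j+1}=\delta_j^3$. For every $u\in\{1,2,4,\dots\}$ with $u\le K$ and every $\delta\in\{\delta_0,\dots,\delta_{1/\varepsilon-1}\}$, the procedure $\mathsf{Summary}$ runs the algorithms of Sections 3.1 and 3.2 in parallel, with parameters
$$s=\delta u,\qquad g=\delta^3u,\qquad \ell=6/\delta^3,\qquad \eta=\varepsilon/\ell.$$
The numbers $s$ and $g$ need not be integers.

We now choose the pair $(u,\delta)$ for the analysis. If $O=\emptyset$, then (4) holds with three empty sets. Otherwise, take $u$ with $u\le c(O)<2u$. The $1/\varepsilon$ intervals $(\delta_{j+1}u,\delta_ju]$ are disjoint. Hence, for some $\delta$, the partition
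$$B=\{o\in O: c(o)>s\},\qquad D=\{o\in O: g<c(o)\le s\},\qquad L=\{o\in O:c(o)\le g\}$$
satisfies
$$w(D)\le\varepsilon v\qquad\text{and}\qquad |B|<2/\delta. \tag{5}$$
We distinguish two cases according to $c(L)$.

### 3.1 Algorithm When $c(L)>\varepsilon s$

Let $T=8/\delta$ and $\tau_i=(1+\varepsilon)^i\varepsilon v/u$ for $i=0,\dots,T$. Since $\delta\le\varepsilon^4$, we have
$$(1+\varepsilon)^T\ge e^{4\varepsilon/\delta}\ge e^{4/\sqrt\delta}\ge\delta^{-4}\ge 2/(\varepsilon\delta^3).$$
Together with (5), this gives
$$\tau_T\ge 2v/g\qquad\text{and}\qquad (2|B|+1+4T)\,g\le37\delta s\le\varepsilon^2s. \tag{6}$$

An *instruction* enlarges a current set $S$ in one of two ways.

- $\mathsf{Large}(\theta,\gamma)$, where $\theta\in\{\eta v,2\eta v,\dots,v\}$ and $\gamma\in\{g,2g,\dots,2u\}$, adds the first arriving item $e$ with $c(e)\le\gamma$ and $f(e\mid S)\ge\theta$.
- $\mathsf{Small}(i,\varphi)$, where $0\le i\le T$ and $\varphi\in\{\eta v,2\eta v,\dots,v,\infty\}$, adds the output of $\mathsf{Fill}(S,\tau_i,g,\varphi)$.

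A *plan* is a sequence of instructions. It starts with $S=\emptyset$, and each instruction begins reading where the previous one stopped.

The algorithm executes all plans of length at most $\ell$ in parallel. It keeps every item that they collect, including those collected by unfinished instructions. There are $O_\varepsilon(1)$ plans, so it stores $O_\varepsilon(1)$ single items and $O_\varepsilon(1)$ sets built by $\mathsf{Fill}$. Each of these sets has size below $2g\le u$, and is therefore feasible.

**Lemma 3.2.** *If $c(L)>\varepsilon s$, then the stored items contain sets $A=A'$ and $W$ as required in Theorem 3.1.*

*Proof.* Sort $L$ by increasing $w(o)/c(o)$, and let $L_0$ be the shortest initial segment of size at least $\varepsilon^2s$. Then $c(L_0)\le\varepsilon^2s+g\le2\varepsilon c(L)$, and so $w(L_0)\le2\varepsilon v$. For $L'=L\setminus L_0$ we have
$$c(B\cup L')\le c(O)-\varepsilon^2s. \tag{7}$$

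We construct a plan in steps, maintaining a set $R$ of unprocessed items in order of arrival. Initially $R=B\cup L'$. After every step, all items of $R$ will arrive later than the last item read by the plan so far.

A step appends at most one instruction, which adds a set $X$ to the current set $S$. It removes an initial segment $P$ from $R$. It also has a set $Z\supseteq X$ and a *price* $\rho$ such that
$$f(Y\cup Z\cup P)\le f(Y)+\rho+\eta v\qquad\text{for all }Y\supseteq S\cup X. \tag{8}$$

*Large steps.* Suppose that the first item $o$ of $R$ is in $B$. Let $P=\{o\}$. Round $f^+(o\mid S)$ down to a multiple $\theta$ of $\eta v$, and round $c(o)$ up to a multiple $\gamma$ of $g$.

If $\theta=0$, append nothing and let $X=\emptyset$. Otherwise append $\mathsf{Large}(\theta,\gamma)$. Since $o$ qualifies, this instruction selects an item $e$ no later than $o$, and we let $X=\{e\}$. In both cases $c(X)\le c(o)+g$, and (8) holds with $Z=X$ and $\rho=f(X\mid S)\ge0$.

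*Small steps.* Suppose that the first item of $R$ is in $L'$. Form $G$ by taking items from the front of $R$ until their total size reaches $g$, the next item is in $B$, or $R$ is exhausted. Then $G\subseteq L'$ and $c(G)<2g$.

For each $i$, consider appending $\mathsf{Small}(i,\infty)$. Let $Z_i$ be the set that it has collected just after the last item of $G$ has arrived. We define *option $i$*, with a set $X_i$, a segment $P_i$ and a *charge* $p_i\ge c(P_i)$.

- **Type (a):** $c(Z_i)\ge g$. The instruction has stopped. The option appends it, and $X_i=Z_i$. The segment $P_i$ consists of the items of $G$ that the instruction read, and $p_i=c(P_i)$.
- **Type (b):** $c(Z_i)<g$. The instruction has read all of $G$. Round $f(Z_i\mid S)\le v$ down to a multiple $\varphi$ of $\eta v$. The option appends $\mathsf{Small}(i,\varphi)$, or nothing if $\varphi=0$. Thus $X_i$ is the shortest prefix of $Z_i$ with gain at least $\varphi$. We set $P_i=G$ and $p_i=\max\{c(G),g\}$.

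In both cases, the items of $R\setminus P_i$ arrive after the last item read by the extended plan. By Lemma 2.1, we have $f(X_i\mid S)\ge\tau_ic(X_i)$, and (8) holds with $Z=Z_i$ and $\rho=\tau_ip_i$.

Let $\sigma_i=c(X_i)-p_i\in(-2g,2g)$. Since $\tau_Tc(Z_T)\le f(Z_T)\le v$, option $T$ has type (b) by (6). Hence $\sigma_T<0$.

To choose an option, we keep *accounts* $\beta_0,\dots,\beta_{T-1}$, initially zero.

- If $\sigma_0<0$, choose option $0$ and leave the accounts unchanged.
- Otherwise there is an $i$ with $\sigma_i\ge0>\sigma_{i+1}$. Choose option $i$ if $\beta_i<2g$, and option $i+1$ if $\beta_i\ge2g$. Add the $\sigma$-value of the chosen option to $\beta_i$. We say that the step is *booked to $i$*.

This rule keeps every account in $[0,4g)$.

*Size and length.* A charge exceeds $c(P)$ only when the step finishes a maximal run of consecutive items of $L'$ in $R$. This happens at most $|B|+1$ times. So at every stage, the total charge is at most
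$$c(L')+(|B|+1)g\le c(O)<2u,$$
by (6) and (7). The total size added by small steps is at most the total charge plus $\sum_i\beta_i$. Including the large steps, we obtain
$$c(S)\le c(B\cup L')+(2|B|+1+4T)g\le c(O).$$

A step of type (a) adds size at least $g$, and a step of type (b) has charge at least $g$. There are thus fewer than $2u/g$ steps of each type, and at most $|B|<2u/g$ large steps. The construction therefore reaches $R=\emptyset$ in fewer than $6u/g=\ell$ steps.

Let $A$ be the final set $S$, and let $W\supseteq A$ be the union of the sets $Z$ of all steps. Each $Z$ is collected by a plan of length at most $\ell$, so $W$ is stored.

*Value.* Since $\beta_i\ge0$, summing over the steps booked to $i$ gives
$$\sum\rho\le\tau_{i+1}\sum p\le(1+\varepsilon)\tau_i\sum c(X)\le(1+\varepsilon)\sum f(X\mid S).$$
The small steps that are not booked have total price at most $2u\tau_0=2\varepsilon v$. The price of a large step equals its gain. All gains are non-negative, and their sum is at most $f(A)\le v$. Hence the total price is at most $f(A)+3\varepsilon v$.

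Start from $Y=A\cup(\mathrm{OPT}\setminus O)$ and apply (8) once for each step, enlarging $Y$ each time. As $\ell\eta=\varepsilon$, we get
$$f\big((\mathrm{OPT}\setminus O)\cup B\cup L'\cup W\big)\le f(A\cup(\mathrm{OPT}\setminus O))+f(A)+4\varepsilon v.$$
By (3), adding $D\cup L_0$ increases the left side by at most $3\varepsilon v$. This proves (4). ∎

### 3.2 Algorithm When $c(L)\le\varepsilon s$

In this case there may be no room for rounding. We use a combinatorial theorem that does not involve submodularity.

A *coloring* assigns a color $\chi(x;e)$ from a finite set $\Omega$ to every sequence $x$ of items and every item $e$. We assume that the color can be computed whenever these items are in memory. We write $xy$ for concatenation and $c(y)$ for the total size of a sequence $y$.

A sequence $y=y_1\cdots y_m$ *imitates* a set $P$ of $m$ items *after* $x$ if $c(y)\le c(P)$ and $P$ can be enumerated as $o_1,\dots,o_m$, in any order, so that
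$$\chi(xy_1\cdots y_{i-1};y_i)=\chi(xy_1\cdots y_{i-1};o_i)\qquad(i=1,\dots,m).$$
We omit "after $x$" when $x$ is empty.

**Theorem 3.3.** *For fixed $q$ and $\Omega$, there is a deterministic single-pass procedure $\mathsf{Imitate}$ whose space and number of color evaluations per item are polylogarithmic in $K$. At the end, for every set of at most $q$ items of the stream, it holds a sequence that imitates this set.*

We apply the theorem in Section 3.2.1 and prove it in Sections 3.2.2 and 3.2.3.

#### 3.2.1 Algorithm with Substitutes

For a sequence $x$, let $\langle x\rangle$ be the set obtained by scanning $x$ and taking each item that has positive marginal value with respect to the items already taken. Define
$$\chi(x;e)=\min\big\{1/\eta,\ \lfloor f^+(e\mid\langle x\rangle)/(\eta v)\rfloor\big\}.$$
The algorithm runs $\mathsf{Imitate}$, with this coloring and $q=2/\delta$, on the items of size greater than $s$. In parallel it runs $\mathsf{Fill}(\emptyset,4v/s,s/2,\infty)$. Let $Z$ be the final set of the latter.

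**Lemma 3.4.** *If $c(L)\le\varepsilon s$, then the stored items contain sets $A$ and $A'=W$ as required in Theorem 3.1.*

*Proof.* Since $c(Z)<s\le K$, we have $f(Z)\le v$. Lemma 2.1(i) then gives $c(Z)\le s/4$. Thus $\mathsf{Fill}$ never stops, and it reads all of $L$.

Let $y=y_1\cdots y_m$ be a stored sequence that imitates $B$, with enumeration $o_1,\dots,o_m$. Put
$$A=\langle y\rangle,\qquad A'=\langle y_1\cdots y_{m-1}\rangle\cup Z,$$
where $A=\emptyset$ and $A'=Z$ if $B=\emptyset$. Then $c(A)\le c(B)$. If $B\ne\emptyset$, then $c(y_m)>s>c(Z)$, and so $c(A')\le c(B)$. If $B=\emptyset$, then $c(A')\le s\le c(O)$.

Write $S_i=\langle y_1\cdots y_{i-1}\rangle$. Then $S_i\subseteq A'$ for all $i\le m$. Equality of colors gives
$$\sum_{i=1}^m f^+(o_i\mid S_i)\le\sum_{i=1}^m f^+(y_i\mid S_i)+q\eta v\le f(A)+\varepsilon v.$$

Now add $L$, $B$ and $D$ to $A'\cup(\mathrm{OPT}\setminus O)$, in this order. Adding $L$ increases the value by at most $(4v/s)c(L)\le4\varepsilon v$, by Lemma 2.1(ii) with $X=Z$. Adding $B$ increases it by at most $f(A)+\varepsilon v$, by (2). Adding $D$ increases it by at most $\varepsilon v$, by (3). The resulting set is $\mathrm{OPT}\cup A'$, so (4) holds. ∎

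*Proof of Theorem 3.1.* Lemmas 3.2 and 3.4 provide the sets. Each pair $(u,\delta)$ uses $O_\varepsilon(u+\log^aK)$ space. Since $u$ ranges over powers of two, the total is $O_\varepsilon(K)$. ∎

#### 3.2.2 Finding the Substitutes

We identify each item with its index in the stream. *Time $t$* is the moment just after item $t$ has been processed.

Fix a stored sequence $x$ and a starting time $t_0$. A non-empty sequence $y$ *serves* a set $P$ if it imitates some $Q\subseteq P$ after $x$, and all items of $P\setminus Q$ arrive later than the last item of $y$.

**Lemma 3.5.** *For fixed $m$ and $\Omega$, one can maintain from time $t_0$ a list $\mathcal L_m$ of non-empty sequences of length at most $m$ such that:*

*(i) a sequence enters the list only when its last item arrives;*

*(ii) at every time $t$, every non-empty set of at most $m$ items in $(t_0,t]$ is served by a sequence in the list.*

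*The space and the number of color evaluations per item are polylogarithmic in $K$.*

*Proof of Theorem 3.3, assuming Lemma 3.5.* We maintain a tree of sequences whose root is the empty sequence. A node $x$ with $|x|<q$ maintains its own list $\mathcal L_{q-|x|}$, starting when the node is created. When $y$ enters this list, we create the child $xy$. When $y$ leaves it, we delete that child and its descendants. The tree has depth at most $q$ and polylogarithmic degree, which gives the resource bounds.

Let $P$ be a non-empty set of at most $q$ items. At the end, some $y$ in the root's list serves $P$, by imitating a subset $Q$. By (i), the child $y$ has existed since the last item of $y$ arrived. It has therefore read all of $P\setminus Q$, which has at most $q-|y|$ items. We repeat the argument at this child until no item remains. The concatenation of the sequences found imitates $P$. ∎

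We construct the lists by induction on $m$. For each color $\omega$, the list $\mathcal L_1$ holds the first item of minimum size among the items $e$ read so far with $\chi(x;e)=\omega$. Both properties are immediate.

Let $m\ge2$. The list $\mathcal L_m$ contains $\mathcal L_{m-1}$, and hence $\mathcal L_1$. It also receives sequences from one copy of the following structure for each vector $(\omega_1,\dots,\omega_m)\in\Omega^m$.

**Markers.** Let $r_i(t)$ be the size of the item of color $\omega_i$ in $\mathcal L_1$ at time $t$, or $K+1$ if there is none. The *position* at time $t$ is
$$\pi(t)=\sum_{i=1}^m\big(K+1-r_i(t)\big).$$
It is a non-decreasing integer in $[0,2^\Lambda)$, where $\Lambda=\lceil\log_2(mK+1)\rceil$. We create a *marker* at time $t_0$ and at every time at which the position increases. A marker is identified with its creation time $h$, and it records $r_1(h),\dots,r_m(h)$. Distinct markers have distinct positions. We say that $h$ lies in an interval of positions if $\pi(h)$ does.

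**Probes.** A marker $h$ starts $N=m|\Omega|^m$ *probes*, one for each $j\in\{1,\dots,m\}$ and each $\kappa\in\Omega^m$. A probe reads the items after $h$, beginning with an empty sequence $y$. For each $i\ne j$ in increasing order, it waits for the next item $e$ with
$$c(e)\le r_i(h)\quad\text{and}\quad\chi(xy;e)=\kappa_i,$$
and appends $e$ to $y$. Once $y$ has $m-1$ items, the probe is *complete*. Among the later items $z$ with $\chi(xy;z)=\kappa_j$, it then keeps the first one of minimum size.

When such a $z$ exists, the probe contributes $yz$ to $\mathcal L_m$. Its current *window* is the interval
$$\big(\pi(h)+\Delta,\ \pi(h)+m\Delta\big],\qquad\text{where }\Delta=r_j(h)-c(z).$$
The window is empty if $z$ does not exist or $\Delta\le0$.

**Snapshots.** The *events* of a marker are its creation and the completions of its probes. For an event at time $t$, the marker saves the contents of $\mathcal L_{m-1}$ at times $t-1$ and $t$, and contributes them to $\mathcal L_m$. Lists at times up to $t_0$ are empty.

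**Pruning.** A *dyadic interval* is a set of positions of the form $[i2^\lambda,(i+1)2^\lambda)\subseteq[0,2^\Lambda)$, with integers $i,\lambda\ge0$. If a marker lies in the left half of a dyadic interval, we call the right half a *sibling* of that marker. The siblings of a marker are disjoint, and their lengths are distinct and increase from left to right.

We maintain a family of disjoint dyadic intervals, called *pruned*, each with a marker as its *witness*. The family is initially empty. A marker is *live* if it lies in no pruned interval. It is *kept* if it is live, is the earliest marker in a pruned interval, or is the witness of a pruned interval. Only kept markers run their probes and contribute to $\mathcal L_m$.

> **Algorithm 2.** Processing item $t$ in one structure, after $\mathcal L_{m-1}$ has been updated
> 1. Update the probes of all kept markers. Create a marker if $\pi(t)>\pi(t-1)$. Take the snapshots for all new events.
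> 2. While some live marker $h$ has a sibling $I$ such that $\max I<\pi(t)$, $I$ contains a live marker, and $I$ meets no current window of $h$: declare $I$ pruned with witness $h$, and remove from the family the pruned intervals properly contained in $I$.
> 3. Erase all markers that are not kept, with their probes and snapshots.

The loop terminates because each iteration reduces the number of live markers. A newly pruned interval $I$ contained a live marker, so it is not inside an older pruned interval, and the family remains disjoint.

An erased marker is never needed again. Indeed, the witness of $I$ is live, and the earliest marker in $I$ was either live or the earliest marker in a pruned subinterval.

#### 3.2.3 Proof of Lemma 3.5

Property (i) holds because a probe contributes $yz$ starting from the arrival of $z$, while a snapshot only prolongs the stay of sequences already in the list. The next two lemmas give property (ii) and the resource bounds.

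**Lemma 3.6.** *If $\mathcal L_{m-1}$ has property (ii), then so does $\mathcal L_m$.*

*Proof.* Fix the current time. It suffices to consider a set $P$ of exactly $m$ items $o_1<\dots<o_m$. We use the structure with $\omega_i=\chi(x;o_i)$. Suppose that no sequence in $\mathcal L_m$ serves $P$. We first record two consequences.

(A) *No event of a kept marker occurs in $[o_1,o_m]$.* Otherwise the marker holds a snapshot from a time $t'$ with $o_1\le t'<o_m$. By induction, some sequence in this snapshot serves $\{o\in P:o\le t'\}$. The other items of $P$ arrive after $t'$, so this sequence also serves $P$.

(B) *Every kept marker $h<o_1$ has $r_i(h)>c(o_i)$ for all $i$.* Otherwise its snapshot from time $h$ contains a single item of color $\omega_i$ and size at most $c(o_i)$. This item imitates $\{o_i\}$ after $x$ and precedes all of $P$, so it serves $P$.

Define $\pi^*=\sum_i(K+1-c(o_i))$. We show that $\pi^*$ lies in an interval that was pruned after $o_m$ arrived, and that it lay in a window of the witness at that moment. This contradicts the pruning rule.

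*Locating $\pi^*$.* The initial marker has position $0$ and is always live. So there is a last kept marker $h_0<o_1$. By (B), $r_1(o_1)\le c(o_1)<r_1(h_0)$. Hence some marker $h'$ was created in $(h_0,o_1]$. By (A) and the choice of $h_0$, this marker is not kept. It therefore lies in a pruned interval $I$. Let $t^*$ be the time at which $I$ was pruned.

Let $h^-$ be the earliest marker in $I$. It is kept, and $h^-\le h'\le o_1$. Thus $h^-<o_1$ by (A).

Let $h^+$ be the earliest marker with position greater than $\max I$. It exists and satisfies $h^+\le t^*$, since $\max I<\pi(t^*)$. The marker created just before $h^+$ lies in $I$. Hence $h^+$ is live or is the earliest marker in another pruned interval, and in both cases it is kept. Since $h^+>h'>h_0$, the choice of $h_0$ and (A) give $h^+>o_m$. In particular, $t^*>o_m$.

Using (B) for $h^-$, and $r_i(o_m)\le c(o_i)$ for all $i$, we get
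$$\min I\le\pi(h^-)<\pi^*\le\pi(o_m)\le\max I.$$
Thus $\pi^*\in I$.

*Finding the window.* Let $h$ be the witness of $I$. It is kept, and $h<h^-<o_1$. By (B), the numbers $d_i=r_i(h)-c(o_i)$ are positive. Their sum is $d=\pi^*-\pi(h)$. Choose $j$ with $d_j\ge d/m$.

We select a probe $(j,\kappa)$ of $h$ by fixing its colors one at a time. When the probe has built $y$ and turns to an index $i\ne j$, set $\kappa_i=\chi(xy;o_i)$. Inductively, $o_i$ has not yet arrived at this point, and it meets both conditions of the probe. So the item chosen for $i$ arrives no later than $o_i$. When $y$ is complete, set $\kappa_j=\chi(xy;o_j)$.

This probe completes by time $o_m$, and therefore before $o_1$, by (A). Hence $o_j$ is a candidate for its last item. Let $z^*$ be its last item at time $t^*$, and let $z$ be its current last item. Then $c(z)\le c(z^*)\le c(o_j)$. In particular,
$$\Delta:=r_j(h)-c(z^*)\ge d_j\ge d/m.$$

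The sequence $yz$ is in $\mathcal L_m$, and it has the colors required to imitate $P$ after $x$, with $o_j$ enumerated last. Since it does not serve $P$, it must be too large:
$$c(P)<c(yz)\le\sum_{i\ne j}r_i(h)+c(z^*)=c(P)+d-\Delta.$$
Thus $\Delta<d\le m\Delta$. So $\pi^*=\pi(h)+d$ lay in a window of $h$ at time $t^*$, a contradiction. ∎

**Lemma 3.7.** *Let $F=1+N\lceil3+\log_2m\rceil$. After each item, a structure has at most $(2\Lambda+1)(\Lambda+1)^F$ kept markers.*

*Proof.* We first show that a window of $h$ meets fewer than $3+\log_2m$ siblings of $h$. Suppose that it meets $\nu\ge2$ of them, and that the first has length $2^\lambda$. Every point of the first is at distance less than $2^{\lambda+1}$ from $\pi(h)$, so $\Delta<2^{\lambda+1}$. The second-to-last has length at least $2^{\lambda+\nu-2}$, and it lies between $\pi(h)$ and the last. Hence
$$2^{\lambda+\nu-2}<m\Delta<m2^{\lambda+1},$$
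which gives $\nu<3+\log_2m$.

For a live marker $h$, let $\Phi(h)$ be the set of lengths of those siblings of $h$ that contain a live marker. At most one of these siblings contains the current position. All the others lie below the current position, so each of them meets a window of $h$, because the loop in Line 2 has stopped. Therefore $|\Phi(h)|\le F$.

Let $h<h'$ be live, and consider the smallest dyadic interval containing both. Then $h$ lies in its left half and $h'$ in its right half. The length of these halves belongs to $\Phi(h)$ but not to $\Phi(h')$. Thus $\Phi$ is injective. There are $\Lambda$ possible lengths, so there are at most $(\Lambda+1)^F$ live markers.

It remains to count the pruned intervals. Let $I$ be one, and let $J$ be the dyadic interval whose right half is $I$. The witness of $I$ lies in the left half of $J$. Hence so does the earliest marker $h$ ever created in $J$.

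We claim that $h$ is live. Otherwise it lies in a pruned interval $I'$, which is disjoint from $I$ and hence contained in the left half of $J$. Since $I'$ is itself a right half, this containment is proper. The witness of $I'$ is then a marker in $J$ earlier than $h$, which is impossible.

So every pruned interval is a sibling of a live marker. A marker has at most $\Lambda$ siblings, and each pruned interval accounts for at most two further kept markers. The bound follows. ∎

A kept marker stores $m$ numbers, $N$ probes and at most $2(N+1)$ snapshots of $\mathcal L_{m-1}$. There are $|\Omega|^m$ structures, and processing an item temporarily adds at most one marker to each. Since $N$ and $F$ are constants and $\Lambda=O(\log K)$, induction on $m$ shows that the space is polylogarithmic in $K$. Each probe evaluates at most one color per item. This proves Lemma 3.5, and with it Theorem 3.3. ∎

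### 3.3 Proof of Theorem 1.1

#### 3.3.1 Algorithm with a Bound on the Optimal Value

> **Algorithm 3.** $\mathsf{Chain}(v)$
> 1. Start $1/\varepsilon$ copies of $\mathsf{Summary}(v)$, and give each arriving item to the first copy.
> 2. As soon as a copy has processed an item and no longer holds it anywhere, give that item to the next copy, if there is one.
> 3. At the end, return a best feasible subset of the items held by all copies together.

**Lemma 3.8.** *If $v\ge f(\mathrm{OPT})$, then $\mathsf{Chain}(v)$ returns a set of value at least $f(\mathrm{OPT})/2-4\varepsilon v$.*

*Proof.* Let $H_i$ be the set of items that copy $i$ holds at the end. A copy never regains an item that it has given up. So copy $i$ reads each item of $E_i=E\setminus(H_1\cup\dots\cup H_{i-1})$ exactly once, and the sets $H_i$ are disjoint.

Apply Theorem 3.1 to copy $i$, with $O_i=\mathrm{OPT}\cap E_i$, to obtain $A_i,A_i',W_i\subseteq H_i$. By Lemma 2.2, some $i$ satisfies
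$$f(A_i)+f(A_i'\cup(\mathrm{OPT}\setminus O_i))\ge(1-\varepsilon)f(\mathrm{OPT})-7\varepsilon v\ge f(\mathrm{OPT})-8\varepsilon v.$$
Both sets on the left are feasible, because $c(A_i),c(A_i')\le c(O_i)$. Both consist of stored items, because $\mathrm{OPT}\setminus O_i\subseteq H_1\cup\dots\cup H_{i-1}$. The better of the two has the required value. ∎

#### 3.3.2 Algorithm with Dynamic Update

We remove the need to know $v$, following [2, 13]. Let $M$ be the largest value of any singleton read so far or any set built so far by $\mathsf{Fill}$. Initially $M=0$, and we update it whenever an item arrives or such a set grows. All these sets are feasible, whatever value of $v$ was used. Hence $M\le f(\mathrm{OPT})$.

When $e$ arrives, we first update $M$. We then give $e$ to $\mathsf{Chain}(v)$ for each $v\in\{2^i:i\in\mathbb Z\}$ with
$$M\le v\le Kf(e\mid\emptyset)/\varepsilon,$$
creating that instance if necessary. An instance is erased as soon as $v<M$. At the end, we return the best of $\emptyset$ and the outputs of the remaining instances.

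*Approximation ratio.* We may assume $f(\mathrm{OPT})>0$. Let $v$ be the power of two with $f(\mathrm{OPT})\le v<2f(\mathrm{OPT})$. Its instance is never erased, and it reads exactly the set
$$E_v=\{e:f(e\mid\emptyset)\ge\varepsilon v/K\}.$$
If $E_v$ is empty, we regard its output as $\emptyset$. Since $|\mathrm{OPT}|\le K$, inequality (2) gives $f(\mathrm{OPT}\cap E_v)\ge f(\mathrm{OPT})-\varepsilon v$. Applying Lemma 3.8 to the ground set $E_v$, we see that the output has value at least
$$\frac{f(\mathrm{OPT})-\varepsilon v}{2}-4\varepsilon v\ge\Big(\frac12-9\varepsilon\Big)f(\mathrm{OPT}).$$

*Space.* Every existing instance has $M\le v\le KM/\varepsilon$. So there are $O_\varepsilon(\log^2K)$ pairs $(v,u)$ at any time. Each pair accounts for $O_\varepsilon(1)$ sets built by $\mathsf{Fill}$. Everything else takes $O_\varepsilon(\log^aK)$ space in total.

Each set $Z$ built by $\mathsf{Fill}$ is feasible, so it has at most $k$ items. This gives the bound $O_\varepsilon(k\log^2K+\log^aK)$.

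Moreover, every threshold used for the pair $(v,u)$ is at least $\varepsilon v/u$. By Lemma 2.1(i),
$$|Z|\le c(Z)\le\frac{uM}{\varepsilon v}.$$
The right side sums to at most $4K/\varepsilon$ over the powers of two $u\le K$ and $v\ge M$. Since $\log^aK=O_\varepsilon(K)$, the space is also $O_\varepsilon(K)$.

*Queries.* Each item is read by $O_\varepsilon(\log K)$ copies of $\mathsf{Summary}$, at most once by each. Every reading takes polylogarithmically many queries. The pass therefore uses $O_\varepsilon(n\log^aK)$ queries.

Rescaling $\varepsilon$ completes the proof of Theorem 1.1. ∎

**Remark.** If $f$ is monotone, the exhaustive search is unnecessary. For the first copy of $\mathsf{Summary}$ we have $O=\mathrm{OPT}$, so (4) gives $f(A)+f(A')\ge f(\mathrm{OPT})-7\varepsilon v$. The sets $A$ and $A'$ are among the polylogarithmically many candidates described in Lemmas 3.2 and 3.4. For integer sizes, this recovers the monotone ratio of [9] with $O_\varepsilon(n\log^aK)$ queries in total.
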